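# An Exact Finite-Layer Max-Flow Approach to Non-convex Labeling with Analytic Data and Uniformly Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns labeling problems with real-valued labels, a non-convex data term and a convex prior on the gradient. Their max-flow formulation has one layer per label, hence infinitely many layers. We consider smooth data terms and smooth, even, uniformly convex priors with bounded Hessian, on a torus or a smooth bounded domain of any dimension. A sign condition keeps the optimal labels inside the label interval. We prove that the max-flow problem then has a smooth solution, which is saturated exactly on the graphs of the global minimizers. If the data term is analytic in the label and the prior is analytic in the gradient, the flow can be taken polynomial in the label. A convex model with finitely many layers, their number depending on the data, is therefore exact. Neither uniqueness nor non-degeneracy of the minimizer is assumed. For smooth data the same holds almost surely after a small random linear tilt, and the number of layers has finite moments of all orders. For the Dirichlet prior and polynomial data on the torus, we deduce that sum-of-squares relaxations converge exponentially. An example shows that for total variation no polynomial degree need be exact.

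## 1 Introduction

Stereo reconstruction and robust restoration ask for a real label at each point of an image domain. The labeling is chosen to minimize a data term, usually far from convex, plus a prior which penalizes spatial variation.

On a discrete domain with finitely many labels, Ishikawa [1] reduced such problems with convex priors to a minimal cut in a layered graph. Pock et al. [2,3] carried the construction to continuous domains and labels, where it meets the theory of calibrations [4]. Bae, Yuan, Tai and Boykov [5] formulated it for total variation as a continuous max-flow problem. The absence of a duality gap is now known for general scalar problems [6,7].

The cost of all these methods is an additional dimension. The model of [5] is exact for $n$ labels with $n-1$ layers, and uses a continuum of layers for continuous labels. Much later work aims at using fewer layers. Sublabel-accurate relaxations [8,9] discretize the flow coarsely in the label direction. Polynomial and piecewise polynomial dual variables were proposed for graphical models in [10,11], and polynomial calibrations underlie the sum-of-squares methods of [12,13]. In general, these constructions are justified as approximations.

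### Motivations and Contributions

We ask whether finitely many layers can solve a problem with continuous labels *exactly*. This depends on an issue raised in [5, Sect. 3.3]: the supremum over smooth flows may fail to be attained. For total variation with discontinuous data, even Lipschitz optimal flows can fail to exist [14].

On a one-dimensional domain, flows correspond to subsolutions of a Hamilton–Jacobi equation. Critical subsolutions of class $C^1$ and $C^{1,1}$ were constructed by Fathi and Siconolfi [15] and by Bernard [16], and smooth ones under a hyperbolicity assumption in [17]. For non-convex multiple integrals of the type below, we know of no earlier general result giving smooth optimal flows or finite exactness.

Under the assumptions (A1) and (A2) of Sect. 2, which are those of the abstract, we prove the following in every dimension.

- A smooth maximal flow exists. It is saturated exactly on the graphs of the global minimizers, even if these are degenerate or infinite in number (Theorem 1).
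- Under the analyticity assumption (A3), a maximal flow can be chosen polynomial in the label. Its coefficients are the layers of an exact convex model (Theorem 2), from which global minimizers are recovered by thresholding (Proposition 1).
- Without analyticity, the gap with $k$ layers decays faster than every power of $k$. After a small random tilt, so does the probability that $k$ layers are not exact (Theorem 3).
- For the Dirichlet prior and analytic data on the torus, the energy minus its minimum is the integral of a sum of squares. For polynomial data, a hierarchy of semidefinite programs converges exponentially to the global minimum (Theorem 4).

The closest finite-dimensional results are the generic finite convergence theorem of Nie [18] and the exponential rates of Bach and Rudi [19]. Both assume non-degenerate minimizers. Our constants come from compactness arguments and are not explicit. Total variation is excluded by (A1), and Sect. 6 shows that Theorem 2 is false for it.

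The proof uses three classical devices. These are the calibration attached to a field of graphs [20], Moser's foliations and his regularization by an additional variable [21,22], and a local foliation of the kind used near stable minimal surfaces [23]. We obtain from them a nearly maximal flow everywhere and an exact flow near the minimizers. The main step is a pointwise comparison of the two (Lemma 5), which allows them to be joined without losing any flow.

## 2 Preliminaries: Ishikawa's Model with Continuous Labels

Let $\Omega$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, or a bounded connected open set in $\mathbb R^d$ with smooth boundary and outer normal $n$. On the torus all boundary conditions are void. We normalize $dx$ so that $\Omega$ has measure one. For $I=[a,b]$, consider

$$E^*=\min_{u\in H^1(\Omega;I)}E(u),\qquad E(u)=\int_\Omega L(u,x,\nabla u)\,dx,\qquad L(\ell,x,\xi)=\rho(\ell,x)+g(x,\xi).\tag{1}$$

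Except in Example 2, we assume:

**(A1)** $g\in C^\infty(\overline\Omega\times\mathbb R^d)$ is even in $\xi$, and for some $\theta>0$,
$$\theta\,\mathrm{Id}\le g_{\xi\xi}\le\theta^{-1}\mathrm{Id},\qquad |g_{x\xi}|\le\theta^{-1}(1+|\xi|).$$

**(A2)** $\rho\in C^\infty(I\times\overline\Omega)$, and $\rho_\ell(a,x)<0<\rho_\ell(b,x)$ for all $x\in\overline\Omega$.

No convexity of $\rho$ is required. Some results also use:

**(A3)** $\rho$ has a smooth extension, holomorphic in $\ell$, to a neighborhood of $I\times\overline\Omega$ in $\mathbb C\times\overline\Omega$. Likewise, $g$ has a smooth extension, holomorphic in $\xi$, to a neighborhood of $\overline\Omega\times\mathbb R^d$ in $\overline\Omega\times\mathbb C^d$.

The Dirichlet prior $|\xi|^2/2$ and the regularized total variation $\sqrt{\delta^2+|\xi|^2}+\delta|\xi|^2$, with $\delta>0$, meet all the conditions on $g$.

Let $\mathcal M$ be the set of minimizers of (1), and let $K\subset I\times\overline\Omega$ be the union of their graphs. The Euler–Lagrange operator and the natural boundary condition are

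$$\mathcal E(u)=\rho_\ell(u,x)-\operatorname{div}g_\xi(x,\nabla u),\qquad g_\xi(x,\nabla u)\cdot n=0\ \text{ on }\partial\Omega.\tag{2}$$

Positive constants $c,C$ may depend on $\Omega,I,g,\rho$. We write $A\asymp B$ for $cB\le A\le CB$.

It is convenient to extend $\rho$ periodically in $\ell$. First extend it smoothly to $[a-1,b+1]$, with $\rho_\ell\le0$ below $a$, $\rho_\ell\ge0$ above $b$, and $\rho_\ell=0$ near the new endpoints. Even reflection then gives a smooth function of period $P=2(b-a+2)$.

### 2.1 Elliptic Estimates

Let $(D,D')$ be either $(\Omega,\overline\Omega)$ or the pair of cylinders $(s_0-2,s_0+2)\times\Omega$ and $[s_0-1,s_0+1]\times\overline\Omega$. We use the following standard facts [24–26].

**(E1)** Weak solutions in $D$ of $\mathcal E(u)=0$, or of $U_{ss}=\mathcal E(U)$, with the natural boundary condition on $\partial\Omega$, are smooth. Each derivative of positive order is bounded on $D'$ in terms of $\Omega$, $g$, bounds for derivatives of $\rho$, and the $L^2(D)$ norm of the full gradient.

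**(E2)** Let $w\ge0$ solve $-\operatorname{div}(A\nabla w)+fw=0$ in $D$, with $A\nabla w\cdot n=0$ on $\partial\Omega$. Suppose that the coefficients are smooth and $A$ is uniformly elliptic. Then
$$\|w\|_{C^2(D')}\le C\min_{D'}w,$$
where $C$ depends on $\Omega$, the ellipticity and bounds for the coefficients and their derivatives. This is Harnack's inequality followed by Schauder estimates.

**(E3)** For $f$ with mean zero, put $\mathcal Bf=\nabla\phi$, where $\Delta\phi=f$ and $\partial_n\phi=0$. Then $\operatorname{div}\mathcal Bf=f$, $\mathcal Bf\cdot n=0$ and $\|\mathcal Bf\|_\infty\le C\|f\|_\infty$. The linear operator $\mathcal B$ is continuous in the $C^\infty$ topology.

**Lemma 1.** *The set $\mathcal M$ is nonempty and compact in $C^\infty(\overline\Omega)$. Its elements take values in $(a,b)$, and distinct elements are strictly ordered on $\overline\Omega$. Moreover, $E\ge E^*$ on all of $H^1(\Omega)$, and a minimizer over $H^1(\Omega)$ which takes some value in $I$ belongs to $\mathcal M$.*

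*Proof.* Existence follows by the direct method. Folding a function into $[a-1,b+1]$ preserves its energy, since $g$ is even. Truncating the result to $I$ does not increase the energy. Hence $E\ge E^*$ on $H^1(\Omega)$. The elements of $\mathcal M$ are thus unconstrained minimizers, and (E1) gives compactness.

For $u\in\mathcal M$, put $w=b-u$ and $A=\int_0^1g_{\xi\xi}(x,y\nabla u)\,dy$. Then
$$-\operatorname{div}(A\nabla w)+Cw\ge\rho_\ell(b,x)>0,\qquad A\nabla w\cdot n=0.$$
The strong maximum principle and Hopf's lemma give $u<b$ on $\overline\Omega$. Similarly $u>a$.

If $v$ is an unconstrained minimizer, its folded and truncated version lies in $\mathcal M$. Therefore $v$ avoids the values $a$ and $b$, and the last assertion follows by connectedness.

Finally,

$$E(u\vee v)+E(u\wedge v)=E(u)+E(v).\tag{3}$$

So $u,v\in\mathcal M$ implies $u\vee v\in\mathcal M$. By (E2), the difference $u\vee v-u$ is positive everywhere or vanishes identically. The same holds with $u$ and $v$ exchanged. ∎

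## 3 Labeling by Smooth Maximal Flows

### 3.1 Primal Model: Continuous Max-Flow

A *flow* is a smooth pair $(p,q):I\times\overline\Omega\to\mathbb R\times\mathbb R^d$ with

$$\operatorname{div}_xq+\partial_\ell p=0,\qquad q\cdot n=0\ \text{ on }I\times\partial\Omega.\tag{4}$$

Its *value* is $\Phi=\int_\Omega p(a,x)\,dx$. Its *residual* and its *slack* are

$$R(\ell,x,\xi)=L(\ell,x,\xi)-p+q\cdot\xi,\qquad m(\ell,x)=\min_\xi R=\rho-p-g^*(x,q),$$

where $g^*$ is the convex conjugate in $\xi$. The flow is *admissible* if $m\ge0$, and *saturated* where $m=0$. For $g=\alpha|\xi|$, admissibility would reduce to the capacity constraints $p\le\rho$ and $|q|\le\alpha$ of [5].

The flows of value $\Phi$ are exactly the pairs

$$p=\Phi-\operatorname{div}_xS,\qquad q=\partial_\ell S,\tag{5}$$

where the *potential* $S$ is smooth and $S\cdot n=0$. Indeed, one can take $S=\mathcal B(\Phi-p(a,\cdot))+\int_a^\ell q$. Integrating the divergence of $S(u(x),x)$ gives, for every labeling $u$,

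$$E(u)-\Phi=\int_\Omega R(u,x,\nabla u)\,dx.\tag{6}$$

Thus admissible flows have $\Phi\le E^*$. We call an admissible flow *maximal* if $\Phi=E^*$. By (6), a maximal flow is saturated on $K$.

### 3.2 Flows Along Foliations

Let $V(t,x)$ be smooth with $V_t>0$, and suppose that $(t,x)\mapsto(V(t,x),x)$ is injective. Assume that each *leaf* $V(t)=V(t,\cdot)$ satisfies the natural boundary condition. On the region covered by the leaves, a pair $(p,q)$ is equivalent to the pair

$$\mu=R(V,x,\nabla V),\qquad\eta=R_\xi(V,x,\nabla V),$$

through $q=\eta-g_\xi(x,\nabla V)$ and $p=L(V,x,\nabla V)+q\cdot\nabla V-\mu$.

**Lemma 2.** *The conditions (4) hold on this region if and only if*

$$\mu_t-\operatorname{div}(V_t\eta)=V_t\,\mathcal E(V),\qquad\eta\cdot n=0.\tag{7}$$

*Furthermore,*

$$R(V,x,\xi)-\mu-\eta\cdot(\xi-\nabla V)\in\Big[\tfrac\theta2|\xi-\nabla V|^2,\ \tfrac1{2\theta}|\xi-\nabla V|^2\Big].\tag{8}$$

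*Proof.* With $p,q$ evaluated at $(V(t,x),x)$, the chain rule gives
$$V_t(\partial_\ell p+\operatorname{div}_xq)=\partial_t[p-q\cdot\nabla V]+\operatorname{div}[V_tq].$$
The right side equals
$$\partial_t[L(V,x,\nabla V)-\mu]+\operatorname{div}[V_t(\eta-g_\xi)]=V_t\mathcal E(V)-\mu_t+\operatorname{div}(V_t\eta).$$
Also $q\cdot n=\eta\cdot n$. Formula (8) is Taylor's theorem with (A1). ∎

### 3.3 Nearly Maximal Flows

We first foliate the whole label space by solving an elliptic equation in one more variable, as in [21,22].

**Lemma 3.** *For each $T\ge4$ there is a smooth solution $U$ of $U_{ss}=\mathcal E(U)$ on $\mathbb R\times\overline\Omega$, with the natural boundary condition, whose leaves $U(s)$ foliate $\mathbb R\times\overline\Omega$. Put $\sigma(s)=\|U_s(s)\|_{L^2(\Omega)}$, and define $z$ and $\omega$ by $z(U,x)=\nabla U$ and $\omega(U,x)=U_s$. The following hold with constants independent of $T$.*

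*(i) All derivatives of $U$ of positive order are bounded, and*

$$U_s(s,x)\asymp\sigma(s)>0,\qquad\|U_{ss}(s)\|_{C^1}\le C\sigma(s),\qquad|\partial_\ell z|+|\partial_\ell\omega|\le C.\tag{9}$$

*(ii) There is a flow $(p_T,q_T)$ of value $E^*-\varepsilon_T$, with $0\le\varepsilon_T\le C/T$. Its slack is $\omega^2/2$, and its residual satisfies*

$$R_T(\ell,x,\xi)\asymp\omega^2+|\xi-z|^2.\tag{10}$$

*(iii) For each $\delta>0$ there is $\sigma_0>0$ with the following property. If $U(s)$ takes a value in $I$ and $\sigma(s)<\sigma_0$, then $U(s)$ is within $\delta$ of $\mathcal M$ in $C^{2,1/2}(\overline\Omega)$.*

*Proof.* Minimize
$$\int_0^T\Big(\tfrac12\|U_s(s)\|_{L^2}^2+E(U(s))-E^*\Big)\,ds$$
subject to $U(s+T,x)=U(s,x)+P$. A minimizer exists by the direct method, since multiples of $P$ may be subtracted. The competitor $u+P\min(s,1)$ on $[0,T]$, with $u\in\mathcal M$, bounds the minimum independently of $T$. Since $E\ge E^*$,

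$$\int_0^T\sigma^2\,ds+\int_0^T\big(E(U(s))-E^*\big)\,ds\le C.\tag{11}$$

The full gradient of $U$ is therefore bounded in $L^2$ on every cylinder of length four. Now (E1) gives the derivative bounds.

For $h>0$, the translate $U^h=U(\cdot+h,\cdot)$ is also a minimizer. By the analogue of (3), so is $U\vee U^h$. By (E2), either $U^h>U$ everywhere or $U^h\le U$ everywhere. The second case is impossible, because the integral of $U^h-U$ over a period is $hP$.

Thus $U_s$ is a nonnegative, nonzero solution of the linearized equation, whose coefficients are bounded with all derivatives independently of $T$. Applying (E2) proves (9), since $\partial_\ell z=\nabla U_s/U_s$ and $\partial_\ell\omega=U_{ss}/U_s$. As $U\to\pm\infty$ for $s\to\pm\infty$, the leaves form a foliation.

The pair $\mu=U_s^2/2$, $\eta=0$ solves (7) for this foliation. It defines a flow for all real labels, and (8) gives its slack and (10). By (6), its value equals $E(U(s))-\sigma(s)^2/2$ for every $s$. Averaging over a period and using (11) shows that the value is at least $E^*-C/T$. It is at most $E^*$ by admissibility. This proves (ii).

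In particular, $E(U(s))\le E^*+\sigma(s)^2/2$. Leaves which take a value in $I$ are bounded in $C^3$. Any sequence of such leaves with $\sigma\to0$, for arbitrary values of $T$, thus has a subsequence converging in $C^{2,1/2}$ to an unconstrained minimizer. The limit belongs to $\mathcal M$ by Lemma 1, which proves (iii). ∎

### 3.4 Flows Near the Global Minimizers

By Lemma 1, a minimizer is determined by its mean. Let $Z=\{\int_\Omega u:u\in\mathcal M\}$ and $J=\{t:\operatorname{dist}(t,Z)<\delta_0\}$.

**Lemma 4.** *For small $\delta_0$ there are smooth functions $V(t,x)\in(a,b)$ and $\kappa(t)$, defined for $t$ in a neighborhood of $\overline J$, such that*

$$\mathcal E(V(t))=\kappa(t),\qquad\int_\Omega V(t)\,dx=t,\qquad V_t>0.$$

*The leaves satisfy the natural boundary condition, and those with $t\in Z$ are the elements of $\mathcal M$. The map $(t,x)\mapsto(V(t,x),x)$ is a diffeomorphism onto its image.*

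*Proof.* Consider the smooth map
$$G(v,\kappa)=\Big(\mathcal E(v)-\kappa,\ g_\xi(x,\nabla v)\cdot n,\ \int_\Omega v\Big)$$
from $C^{2,1/2}(\overline\Omega)\times\mathbb R$ to $C^{0,1/2}(\overline\Omega)\times C^{1,1/2}(\partial\Omega)\times\mathbb R$.

For $u\in\mathcal M$, let $\mathcal J$ be the linearization of $\mathcal E$ at $u$, with the conormal boundary condition. Its lowest eigenvalue $\lambda_1$ is nonnegative and simple, with a positive eigenfunction $\phi_1$.

The derivative of $G$ at $(u,0)$ is Fredholm of index zero. An element $(\phi,\dot\kappa)$ of its kernel satisfies $\mathcal J\phi=\dot\kappa$ and $\int\phi=0$. Hence $\int\phi\,\mathcal J\phi=0$, so $\phi$ is a multiple of $\phi_1$ with mean zero. Thus $\phi=0$ and $\dot\kappa=0$, and the derivative is invertible.

A map which is injective on a compact set, and a local diffeomorphism at each of its points, is a diffeomorphism on a neighborhood of that set. We apply this to $G$ on $\mathcal M\times\{0\}$ and define
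$$(V(t),\kappa(t))=G^{-1}(0,0,t)$$
for $t$ near $Z$. Elliptic regularity makes $V$ smooth in $(t,x)$.

At $t\in Z$ we have $\mathcal JV_t=\kappa'$ and $\int V_t=1$. If $\lambda_1=0$, testing with $\phi_1$ gives $\kappa'=0$, so $V_t$ is a positive multiple of $\phi_1$. If $\lambda_1>0$, then $\kappa'=\int V_t\mathcal JV_t>0$, and $V_t>0$ by the maximum principle. Finally, $(t,x)\mapsto(V,x)$ is injective on $Z\times\overline\Omega$ by Lemma 1. It is therefore a diffeomorphism near that set. ∎

Let $N$ be the image of $J\times\overline\Omega$, a relatively open neighborhood of $K$. Define
$$e(t)=E(V(t))-E^*.$$
This function is nonnegative, vanishes exactly on $Z$, and satisfies $e'=\kappa$. For $t\in\overline J$ and small $h$ we have $0\le e(t)+\kappa(t)h+Ch^2$. Taking $C$ large and $h=-\kappa/(2C)$ yields, with a new constant,

$$|e'|\le C\sqrt e\quad\text{on }\overline J.\tag{12}$$

Since $\int V_{tt}=0$, we may define

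$$\mu_0=eV_t,\qquad\eta_0=e\,\mathcal B(V_{tt})/V_t.\tag{13}$$

Then $\partial_t\mu_0-\operatorname{div}(V_t\eta_0)=\kappa V_t$, which is (7). Decrease $\delta_0$ until

$$2e\,|\mathcal BV_{tt}|^2<\theta V_t^3\quad\text{on }\overline J\times\overline\Omega.\tag{14}$$

By (8) and Young's inequality, the residual of this local flow satisfies

$$R_0(V,x,\xi)\ge\tfrac12eV_t+\tfrac\theta4|\xi-\nabla V|^2.\tag{15}$$

From now on $J$ is fixed. The next lemma shows that the residual of Lemma 3 has the same form, up to $\varepsilon_T$.

**Lemma 5.** *For $t\in J$, $x\in\overline\Omega$ and $\xi\in\mathbb R^d$, with constants independent of $T$,*

$$R_T(V(t,x),x,\xi)\asymp e(t)+\varepsilon_T+|\xi-\nabla V(t,x)|^2.\tag{16}$$

*Proof.* Fix $(t,x_1)$. Choose $s$ with $U(s,x_1)=V(t,x_1)$, and write $\sigma=\sigma(s)$. We claim that

$$\|U(s)-V(t)\|_{C^1}\le C\sigma.\tag{17}$$

The left side is bounded, so we may assume that $\sigma$ is small. By Lemma 3(iii), $U(s)$ is then close to some $u\in\mathcal M$, and $t_1=\int U(s)$ lies in $J$. We have
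$$G(U(s),0)=(U_{ss}(s),0,t_1),\qquad G(V(t_1),\kappa(t_1))=(0,0,t_1).$$
By compactness, $G^{-1}$ is uniformly Lipschitz on balls of a fixed radius about the points $(0,0,t')$ with $t'\in Z$. Hence (9) gives $\|U(s)-V(t_1)\|_{C^1}\le C\sigma$.

At $x_1$ this says $|V(t,x_1)-V(t_1,x_1)|\le C\sigma$. The diffeomorphism of Lemma 4 is bi-Lipschitz on $\overline J\times\overline\Omega$, so $|t-t_1|\le C\sigma$. This proves (17).

Put $v=V(t)-U(s)$. Since $v(x_1)=0$, (9) and (17) give, for all $x$,
$$|\omega(V,x)-U_s(s,x)|+|z(V,x)-\nabla U(s,x)|\le C|v(x)|\le C\sigma\operatorname{dist}(x,x_1).$$
By (10) and (17), it follows that $R_T(V,x,\nabla V)\le C\sigma^2$ on $\overline\Omega$. It also follows that $R_T(V,x,\nabla V)\ge c\sigma^2$ within a fixed distance of $x_1$, which is a set of measure at least $c$. Integrating and using (6), we obtain
$$e(t)+\varepsilon_T\asymp\sigma^2.$$

At the point $x_1$, (9), (10) and (17) give
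$$R_T(V,x_1,\xi)\asymp\sigma^2+|\xi-\nabla U(s,x_1)|^2\asymp\sigma^2+|\xi-\nabla V(t,x_1)|^2.$$
The last two displays prove (16). ∎

### 3.5 Maximal Flows and Their Saturated Set

**Theorem 1.** *Assume (A1) and (A2).*

*(a) There is a smooth maximal flow which is saturated exactly on $K$. Its slack satisfies $m(V(t,x),x)\asymp e(t)$ on $J\times\overline\Omega$, and near $K$ it is the flow (13).*

*(b) Fix $\Omega,I,g$, and let $\mathcal D$ be a compact subset of $C^\infty(I\times\overline\Omega)$ whose members satisfy (A2). For each $r$, every $\rho\in\mathcal D$ has a smooth maximal flow with $C^r$ norm at most $C(\mathcal D,r)$.*

*Proof.* (a) The flow $(p_T+\varepsilon_T,q_T)$ has value $E^*$ and residual $R_1=R_T-\varepsilon_T$. By (9) and Lemma 3(iii), $\omega$ is bounded below on $(I\times\overline\Omega)\setminus N$, independently of $T$. For large $T$, this flow therefore has positive slack outside $N$.

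On $N$, describe it by the pair $(\mu_1,\eta_1)$ relative to the foliation $V$. By (6) and (13),
$$\int_\Omega\mu_1\,dx=e(t)=\int_\Omega\mu_0\,dx.$$
For a smooth function $\chi(t)\in[0,1]$, we can thus set

$$\mu=(1-\chi)\mu_0+\chi\mu_1,\qquad\eta=(1-\chi)\eta_0+\chi\eta_1+\frac{\chi'}{V_t}\,\mathcal B(\mu_1-\mu_0).\tag{18}$$

The two terms containing $\chi'$ cancel in (7), so (18) defines a flow on $N$. Its residual is

$$R=(1-\chi)R_0+\chi R_1+\frac{\chi'}{V_t}\,\mathcal B(\mu_1-\mu_0)\cdot(\xi-\nabla V).\tag{19}$$

Fix $0<e_1<\min_{\partial J}e$. Given $\delta>0$, there are $e_0\in(0,e_1)$ and a smooth function $X:[0,\infty)\to[0,1]$ with
$$X=0\text{ on }[0,e_0],\qquad X=1\text{ on }[e_1,\infty),\qquad|X'(y)|\le\delta/y.$$
This is possible because $\int_0^{e_1}dy/y$ diverges. Take $\chi=X(e)$. By (12), $|\chi'|\le C\delta/\sqrt e$.

Choose $T$ so large that $\varepsilon_T$ is a sufficiently small multiple of $e_0$. Wherever $e\ge e_0$, Lemma 5 then gives
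$$R_1\ge c\,(e+|\xi-\nabla V|^2),\qquad|\mu_0|+|\mu_1|\le Ce,$$
with $c,C$ independent of $\delta$. By (E3), the last term of (19) is bounded in absolute value by
$$C\delta\sqrt e\,|\xi-\nabla V|\le C\delta\,(e+|\xi-\nabla V|^2).$$
For small $\delta$, these estimates and (15) give $R\ge c\,(e+|\xi-\nabla V|^2)$ on all of $N$. Also $m\le\mu\le Ce$ there.

Since $\chi=1$ near $\partial J$, the flow extends smoothly by $(p_T+\varepsilon_T,q_T)$ outside $N$. The resulting flow has value $E^*$ and all the stated properties.

(b) By compactness, it suffices to show that if $\rho_j\to\rho$ in $C^\infty$, then for large $j$ there are maximal flows for $\rho_j$ which converge in $C^\infty$. Keep $J$, $\chi$ and $T$ from the construction for $\rho$.

The derivative of $G$ is invertible along the compact family $(V(t),\kappa(t))$, $t\in\overline J$. The implicit function theorem and Schauder estimates therefore give foliations $V_j\to V$ in $C^\infty(\overline J\times\overline\Omega)$ which solve the equations of Lemma 4 for $\rho_j$. The minima $E_j^*$ converge to $E^*$. The functions $E_j(V_j(t))-E_j^*$ are nonnegative and converge smoothly to $e$.

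Define the local flow by (13) with these data. Join it by (18) to the flow $(p_T+\varepsilon_T+E_j^*-E^*,q_T)$. The resulting flows have values $E_j^*$ and converge in $C^\infty$ to the flow of part (a).

For large $j$, the strict inequality (14) persists. So these flows are admissible where $\chi$ vanishes identically, which includes a fixed neighborhood of $K$. Outside that neighborhood the limiting slack has a positive lower bound, so they are admissible there as well. ∎

## 4 Exact and Global Optimums with Finitely Many Layers

### 4.1 The $k$-Layer Max-Flow Model

A *$k$-layer flow* is a flow of the form

$$p=\sum_{i=0}^kp_i(x)\frac{(\ell-a)^i}{i!},\qquad q=\sum_{i=0}^{k-1}q_i(x)\frac{(\ell-a)^i}{i!}.$$

Equivalently, its potential has degree at most $k$ in $\ell$. The *$k$-layer model* is the convex problem

$$\Phi_k=\sup\int_\Omega p_0\,dx\quad\text{s.t.}\quad\operatorname{div}q_i+p_{i+1}=0,\quad q_i\cdot n=0\quad(0\le i<k),\qquad p+g^*(x,q)\le\rho.\tag{20}$$

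As in [5], the unknowns are finitely many scalar and vector fields on $\Omega$. Here a layer carries a polynomial coefficient, and the capacity constraint is imposed at every label. We call the model *exact* if it contains a maximal flow which is saturated only on $K$. In that case $\Phi_k=E^*$, and all larger models are exact too.

**Lemma 6.** *Let $u_1<\dots<u_M$ be smooth functions from $\overline\Omega$ to $I$, and put $\Pi=\prod_j(\ell-u_j(x))$. Suppose that a flow has slack $m\ge\gamma\Pi^{2\nu}$, where $0<\gamma\le1$ and $\nu\ge1$ is an integer. Then for each integer $r\ge1$ and each $k\ge C\gamma^{-1/r}$, there is a $k$-layer flow of the same value whose slack lies between $m/2$ and $3m/2$.*

*If $M=\nu=1$, the constant depends only on $r,\Omega,I,g$ and bounds for finitely many derivatives of $p,q,u_1$.*

*Proof.* Let $S$ be a potential. Let $H(\cdot,x)$ be the Hermite interpolation polynomial of $S(\cdot,x)$ at the nodes $u_j(x)$, each with multiplicity $2\nu+1$. The nodes are distinct, so $H$ has smooth coefficients. Taylor's formula gives

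$$S=H+\Pi^{2\nu+1}Y\tag{21}$$

with $Y$ smooth. By linearity, $H\cdot n=Y\cdot n=0$ on $\partial\Omega$.

Let $Y_i$ be the Chebyshev series of $Y$ in $\ell$, truncated at degree $i$. Then $Y_i\cdot n=0$ and $\|Y-Y_i\|_{C^1}\le Ci^{-r}\|Y\|_{C^{r+4}}$. Replacing $Y$ by $Y_i$ in (21) changes the flow (5) pointwise by at most $Ci^{-r}\Pi^{2\nu}$.

Since $g^*$ is locally Lipschitz in $q$, the slack also changes by at most $Ci^{-r}\Pi^{2\nu}$. This is at most $m/2$ once $i\ge C\gamma^{-1/r}$. The new potential has degree at most $i+M(2\nu+1)$. For $M=\nu=1$, the integral form of the Taylor remainder bounds the derivatives of $Y$ as asserted. ∎

**Theorem 2.** *Assume (A1)–(A3). Then $\mathcal M$ is finite, and the $k$-layer model is exact for some finite $k$.*

*Proof.* By (A3), the map $G$ extends holomorphically to the complexified Hölder spaces near each point $(V(t),\kappa(t))$. Its local inverse is holomorphic, so $t\mapsto V(t)$ and $e$ are real-analytic near $\overline J$.

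The function $e$ is positive at the endpoints of each of the finitely many components of $J$. It therefore has finitely many zeros $t_1,\dots,t_M$, of finite even orders $2\nu_1,\dots,2\nu_M$. With $u_j=V(t_j)$, the flow of Theorem 1(a) satisfies

$$m\asymp\prod_j(\ell-u_j(x))^{2\nu_j}\quad\text{on }I\times\overline\Omega.\tag{22}$$

Apply Lemma 6 with $\nu=\max_j\nu_j$. ∎

### 4.2 The Number of Layers for Smooth Data

**Theorem 3.** *Assume (A1), let $\mathcal D$ be as in Theorem 1(b), and let $r\ge1$ be an integer.*

*(a) For all $\rho\in\mathcal D$ and $k\ge1$, we have $0\le E^*-\Phi_k\le C(\mathcal D,r)\,k^{-r}$.*

*(b) Let $\rho\in\mathcal D$, $u\in\mathcal M$ and $0<\gamma\le1$. Suppose that $E(v)-E^*\ge\gamma\|v-u\|_{L^2}^2$ for all labelings $v$. Then the $k$-layer model is exact for $k\ge C(\mathcal D,r)\,\gamma^{-1/r}$.*

*(c) Suppose that $\rho+\tau\ell$ satisfies (A2) for $|\tau|\le\tau_0$, where $\tau_0>0$. Let $k(\tau)$ be the least exact number of layers for this data term, or $\infty$ if there is none. If $\tau$ is uniformly distributed on $[-\tau_0,\tau_0]$, then*
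$$\mathbb P\big(k(\tau)>k\big)\le C(\rho,\tau_0,r)\,k^{-r}.$$

*Proof.* (a) Take a flow from Theorem 1(b), with sufficiently many bounded derivatives, and truncate the Chebyshev series of its potential at degree $k$. The slack remains at least $-Ck^{-r}$. Subtracting $Ck^{-r}$ from $p$ restores admissibility.

(b) By (E1), the minimizers for data in $\mathcal D$ are uniformly bounded in every $C^j$ norm. For small $\gamma_0>0$, the functions $\rho-\gamma(\ell-u)^2$ with $\rho\in\mathcal D$, $u$ a minimizer for $\rho$, and $0\le\gamma\le\gamma_0$ thus lie in a compact family satisfying (A2).

We may assume $\gamma\le\gamma_0$. By hypothesis, the modified data term still has minimum energy $E^*$. Its maximal flow from Theorem 1(b) has slack at least $\gamma(\ell-u)^2$ with respect to $\rho$. Apply Lemma 6 with $M=\nu=1$.

(c) For $\tau\in\mathbb R$, put $E_\tau(v)=E(v)+\tau\int v$, and let $W(\tau)$ be its minimum over $H^1(\Omega;I)$. The function $W$ is concave with slopes in $I$, so the measure $|W''|$ has mass at most $b-a$. Let $y\ge1$. By the Hardy–Littlewood maximal inequality, all $\tau$ outside a set of measure $C/y$ satisfy
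$$|W''|\big([\tau-h,\tau+h]\big)\le yh\quad\text{for all }h>0.$$

Fix such a $\tau\in[-\tau_0,\tau_0]$ and a minimizer $u$ of $E_\tau$. Then $W'(\tau)=\int u$. For every labeling $v$ and every real $h$,
$$E_\tau(v)+h\int v\ge W(\tau+h)\ge W(\tau)+h\int u-\tfrac12yh^2.$$
Optimizing $h$ gives $E_\tau(v)-W(\tau)\ge(\int(v-u))^2/(2y)$. Apply this to $v\vee u$ and $v\wedge u$, and use (3). With $f=v-u$, we obtain
$$E_\tau(v)-W(\tau)\ge\|f\|_{L^1}^2/(4y).$$

Taylor's formula and the Euler–Lagrange equation also give
$$E_\tau(v)-W(\tau)\ge\tfrac\theta2\|\nabla f\|_{L^2}^2-C_1\|f\|_{L^2}^2.$$
By Ehrling's inequality,
$$(C_1+1)\|f\|_{L^2}^2\le\tfrac\theta2\|\nabla f\|_{L^2}^2+C_2\|f\|_{L^1}^2.$$
Together these give the hypothesis of (b) with $\gamma=(1+4C_2y)^{-1}$. The tilted data form a compact family, so $k(\tau)\le Cy^{1/r}$ with probability at least $1-C/y$. ∎

### 4.3 Dual Model: Continuous Min-Cut

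A *relaxed labeling* for the $k$-layer model is a probability measure $\Gamma$ on $I\times\overline\Omega\times\mathbb R^d$, with finite second moment, such that
$$\int(p-q\cdot\xi)\,d\Gamma=\Phi$$
for every $k$-layer flow, admissible or not. The dual model minimizes $\int L\,d\Gamma$. By (6), each labeling $u$ defines a relaxed labeling $\Gamma_u$, the image of $dx$ under $x\mapsto(u,x,\nabla u)$.

**Proposition 1.** *Suppose that $\mathcal M=\{u_1<\dots<u_M\}$, that $k\ge M-1$, and that the $k$-layer model is exact. Then the optimal relaxed labelings are precisely the convex combinations of the $\Gamma_{u_j}$.*

*In particular, for an optimal $\Gamma$, let $\lambda(\ell,x)$ be the conditional probability, given $x$, of a label above $\ell$. For every $\beta\in(0,1)$, the function $\inf\{\ell\in I:\lambda(\ell,x)\le\beta\}$ is a global minimizer of (1).*

*Proof.* Let $R$ be the residual of a maximal $k$-layer flow saturated only on $K$. Then $\int L\,d\Gamma-E^*=\int R\,d\Gamma\ge0$. By (6) and strict convexity in $\xi$, the zeros of $R$ are exactly the points $(u_j(x),x,\nabla u_j(x))$. So $\Gamma$ is optimal if and only if it is concentrated on these points.

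The flows $(p(x),0)$ show that the $x$-marginal of $\Gamma$ is $dx$. An optimal measure therefore has the form $\sum_jc_j(x)\Gamma_{u_j}$, with $c_j\ge0$ and $\sum_jc_j=1$.

For $X\in C_c^\infty(\Omega;\mathbb R^d)$, test with the flow of value zero and potential
$$S=X(x)\prod_{i\ne j}\frac{\ell-u_i(x)}{u_j(x)-u_i(x)}.$$
This gives $\int c_j\operatorname{div}X=0$, so each $c_j$ is constant. Since the $u_j$ are ordered, thresholding selects the same index for almost every $x$. ∎

## 5 A Semidefinite Max-Flow Scheme

In this section $\Omega=\mathbb T^d$, $I=[-1,1]$ and $g=|\xi|^2/2$. We now discretize the spatial variable as well.

Let $\mathcal P_k$ be the space of real functions which are polynomials of degree at most $k$ in $\ell$, and trigonometric polynomials of degree at most $k$ in each $x_i$. Let $\Sigma_k$ be the cone of sums of squares of functions affine in $\xi$ with coefficients in $\mathcal P_k$. Following [12,13], let $B_k$ be the supremum of all $\Phi$ such that

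$$\rho+\tfrac12|\xi|^2-\Phi+\operatorname{div}_xS+\partial_\ell S\cdot\xi\ \in\ \Sigma_k+(1-\ell^2)\Sigma_k\quad\text{for some }S\in\mathcal P_k^d.\tag{23}$$

This is a semidefinite program with matrices of order $O(k^{d+1})$. By (6), $B_k\le E^*$.

**Theorem 4.** *In this setting, let $\rho$ satisfy (A2) and be real-analytic near $I\times\mathbb T^d$.*

*(a) There are real-analytic functions $q(\ell,x)\in\mathbb R^d$ and $\psi(\ell,x)\in\mathbb R$, with $q$ polynomial in $\ell$, such that every labeling satisfies*

$$E(u)=E^*+\int_{\mathbb T^d}\Big(\tfrac12|\nabla u+q(u,x)|^2+\psi(u,x)^2\Big)dx.\tag{24}$$

*(b) If $\rho\in\mathcal P_{k_0}$ for some $k_0$, then $E^*-B_k\le C\exp(-ck)$ for all large $k$, with $c,C>0$ depending on $\rho$.*

*Proof.* (a) Start from the flow of Theorem 1(a), which satisfies (22), and a potential $S$. We first arrange that the Hermite polynomial in (21) has analytic coefficients.

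Smooth solutions of analytic elliptic equations are analytic [27]. Hence each $u_j$ is analytic, and $\mathcal B$ preserves analyticity. Differentiating $\mathcal E(V)=\kappa$ in $t$ shows inductively that all $\partial_t^iV(t_j,\cdot)$ are analytic. Near $K$ we have
$$\partial_\ell S=q=-\nabla V+e\,\mathcal B(V_{tt})/V_t,\qquad\partial_\ell=V_t^{-1}\partial_t.$$
So $\partial_\ell^iS(u_j(x),x)$ is analytic for every $i\ge1$.

The field $S(u_j(x),x)$ has the analytic divergence $E^*-L(u_j,x,\nabla u_j)$. It is thus the sum of an analytic field and a smooth divergence-free field $X_j$. Let $\widetilde X_j$ be a Fourier partial sum of $X_j$, which is again divergence-free. Let $\zeta_j$ be a smooth cutoff equal to one near the graph of $u_j$ and zero near the other graphs. Add $\sum_j\zeta_j(\widetilde X_j-X_j)$ to $S$.

This leaves the flow unchanged near $K$, and changes it arbitrarily little elsewhere. Hence (22) persists, and $H$ now has analytic coefficients.

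Repeat the proof of Lemma 6, approximating $Y$ in $C^1$ by elements of $\bigcup_k\mathcal P_k^d$. This gives a maximal flow whose potential is analytic, and polynomial in $\ell$. Its slack is analytic and satisfies (22). The quotient $Q=m/\prod_j(\ell-u_j)^{2\nu_j}$ is therefore analytic and positive. Put
$$\psi=\sqrt Q\,\prod_j(\ell-u_j)^{\nu_j}.$$
Then $R=\frac12|\xi+q|^2+\psi^2$, and (6) gives (24).

(b) We truncate the squares, in the spirit of [19]. Part (a) gives
$$\rho-E^*+\operatorname{div}_xS-\tfrac12|\partial_\ell S|^2-\psi^2=0.$$
Replace $S$ and $\psi$ by their Chebyshev–Fourier truncations $S_k\in\mathcal P_k^d$ and $\psi_k\in\mathcal P_k$, which converge exponentially in $C^1$. For $k\ge k_0$, the left side becomes a function $f_k\in\mathcal P_{2k}$ with $\|f_k\|_\infty\le C\exp(-ck)$.

Expand $f_k$ in products $AB$, where $A$ is a Chebyshev polynomial and $B$ is a sine or cosine of $2\pi j\cdot x$, $j\in\mathbb Z^d$. The sum $\delta_k$ of the absolute values of the coefficients is at most $Ck^{d+1}\exp(-ck)$. Moreover,
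$$1\pm AB=\tfrac12\big[(A\pm B)^2+(1-A^2)+(1-B^2)\big].$$
Here $1-B^2$ is a square, and $1-A^2$ is $1-\ell^2$ times a square. Hence $f_k+\delta_k\in\Sigma_{2k}+(1-\ell^2)\Sigma_{2k}$.

With $S_k$ and $\Phi=E^*-\delta_k$, the left side of (23) equals
$$\tfrac12|\xi+\partial_\ell S_k|^2+\psi_k^2+f_k+\delta_k.$$
Thus $B_{2k}\ge E^*-\delta_k$. The claim follows because $B_k$ is nondecreasing. ∎

For fixed polynomial data, a lower bound within $\varepsilon$ of the global minimum is therefore certified by matrices of order $O(\log^{d+1}(1/\varepsilon))$.

## 6 Examples

The first example shows that (A3) cannot be omitted from Theorem 2, and that no number of layers works for all data.

**Example 1.** Let $\Omega=\mathbb T^1$, $I=[-2,2]$ and $g=\xi^2/2$. Choose a nonzero $\varphi\in C_c^\infty((0,1))$ with $|\varphi'|<1$, and put
$$V(t,x)=t+\varphi(t)\sin2\pi x.$$
Define $\rho_0$ by $\rho_0(-2,x)=0$ and $\partial_\ell\rho_0(V,x)=V_{xx}$. By Lemma 2 with $\mu=\eta=0$, and by (6), every leaf is a minimizer for $\rho_0$.

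Let $\rho=\rho_0+w(\ell)$, where $w\ge0$ is smooth, vanishes on $[-1,1]$, and has $w'(-2)<0<w'(2)$. Then (A2) holds, and the leaves with $|t|\le1$ remain minimizers. By (6), every admissible flow satisfies
$$E^*-\Phi\ge\tfrac12\int|V_x+q(V,x)|^2\,dx\qquad(|t|\le1).$$

Suppose that $\Phi_k=E^*$. The slope field $z$, defined by $z(V,x)=V_x$, is then a limit in $L^2([-1,1]\times\mathbb T^1)$ of polynomials in $\ell$ of degree less than $k$. So it is such a polynomial for almost every $x$. But $z$ vanishes for $\ell\le0$ without vanishing identically, a contradiction. Hence $\Phi_k<E^*$ for all $k$.

Both $\Phi_k$ and $E^*$ are 1-Lipschitz functions of $\rho$ in the supremum norm. Approximating $\rho$ in $C^1$ thus gives, for each $k$, polynomial data satisfying (A2) with $\Phi_k<E^*$.

The second example shows that Theorem 2 fails for the total variation prior of [5].

**Example 2.** Let $\Omega=(-\frac12,\frac12)$, $I=[-2,2]$, $g=|\xi|$ and
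$$\rho=\Lambda\ell^2\big((\ell^2-1)^2+x/2\big),\qquad\Lambda>0.$$
This polynomial satisfies (A2), is even in $\ell$, and has $\rho_\ell>0$ for $0<\ell\le\frac13$. We minimize over $BV(\Omega;I)$. By symmetry, there is a minimizer $u\ge0$.

The nonnegative pointwise minimizer of $\rho$ has bounded variation. It equals $0$ for $x>0$ and exceeds $1$ for $x<0$. Comparing energies shows that $u$ converges to it in measure as $\Lambda\to\infty$. Fix $\Lambda$ so large that $\{u<\frac16\}$ and $\{u>\frac13\}$ both have positive measure.

Suppose that $u$ is continuous. Choose $\beta\in(\frac16,\frac13)$ minimizing the integer-valued perimeter of $\{u>\beta\}$, and replace $u$ by $\frac16$ on $\{\frac16<u\le\beta\}$. By the coarea formula, the total variation does not increase. The data term decreases strictly, a contradiction.

So $u$ jumps from $u^-$ to $u^+\ne u^-$ at some point $x_0$. For every admissible flow, the $BV$ chain rule applied to $S(u(x),x)$ gives
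$$E^*-\Phi\ge|u^+-u^-|+\int_{u^-}^{u^+}q(\ell,x_0)\,d\ell.$$
The same inequality holds for the minimizer $-u$, which jumps in the opposite direction.

Suppose that $\Phi_k=E^*$. Along a maximizing sequence, the polynomials $q(\cdot,x_0)$ have bounded degree and satisfy $|q|\le1$. A subsequence converges to a polynomial which equals $1$ on one interval and $-1$ on another. This is impossible, so $\Phi_k<E^*$ for every $k$.

## 7 Conclusions

For smooth labeling problems with uniformly convex priors, under (A1) and (A2), the continuous max-flow problem has a smooth solution which is saturated exactly on the minimal cuts. For analytic data and priors, and almost surely after a small random tilt of smooth data, finitely many polynomial layers give the exact global optimum over a continuum of labels. For the Dirichlet prior and polynomial data on the torus, the corresponding semidefinite scheme converges exponentially. Explicit bounds on the number of layers remain open, as does their growth when the prior approaches total variation.

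## References

1. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
2. Pock, T., Schoenemann, T., Graber, G., Bischof, H., Cremers, D.: A convex formulation of continuous multi-label problems. In: ECCV 2008. LNCS, vol. 5304, pp. 792–805. Springer (2008)
3. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. **3**, 1122–1145 (2010)
4. Alberti, G., Bouchitté, G., Dal Maso, G.: The calibration method for the Mumford–Shah functional and free-discontinuity problems. Calc. Var. Partial Differ. Equ. **16**, 299–333 (2003)
5. Bae, E., Yuan, J., Tai, X.-C., Boykov, Y.: A fast continuous max-flow approach to non-convex multi-labeling problems. In: Efficient Algorithms for Global Optimization Methods in Computer Vision. LNCS, vol. 8293. Springer (2014)
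6. Bouchitté, G., Fragalà, I.: A duality theory for non-convex problems in the calculus of variations. Arch. Ration. Mech. Anal. **229**, 361–415 (2018)
7. Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)
8. Möllenhoff, T., Laude, E., Moeller, M., Lellmann, J., Cremers, D.: Sublabel-accurate relaxation of nonconvex energies. In: CVPR (2016)
9. Möllenhoff, T., Cremers, D.: Sublabel-accurate discretization of nonconvex free-discontinuity problems. In: ICCV (2017)
10. Fix, A., Agarwal, S.: Duality and the continuous graphical model. In: ECCV (2014)
11. Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., Cremers, D.: Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. SIAM J. Imaging Sci. **15** (2022)
12. Korda, M., Henrion, D., Lasserre, J.B.: Moments and convex optimization for analysis and control of nonlinear PDEs. In: Handbook of Numerical Analysis, vol. 23. Elsevier (2022)
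13. Chernyavsky, A., Bramburger, J.J., Fantuzzi, G., Goluskin, D.: Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization. SIAM J. Optim. **33** (2023)
14. Bartels, S., Tovey, R., Wassmer, F.: Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. arXiv:2106.13561 (2021)
15. Fathi, A., Siconolfi, A.: Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. Invent. Math. **155**, 363–388 (2004)
16. Bernard, P.: Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds. Ann. Sci. École Norm. Sup. **40**, 445–452 (2007)
17. Bernard, P.: Smooth critical sub-solutions of the Hamilton–Jacobi equation. Math. Res. Lett. **14**, 503–511 (2007)
18. Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. **146**, 97–121 (2014)
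19. Bach, F., Rudi, A.: Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optim. **33** (2023)
20. Giaquinta, M., Hildebrandt, S.: Calculus of Variations I. Springer (1996)
21. Moser, J.: Minimal solutions of variational problems on a torus. Ann. Inst. H. Poincaré Anal. Non Linéaire **3**, 229–272 (1986)
22. Moser, J.: Minimal foliations on a torus. In: Topics in Calculus of Variations. Lecture Notes in Mathematics, vol. 1365. Springer (1989)
23. Bray, H., Brendle, S., Neves, A.: Rigidity of area-minimizing two-spheres in three-manifolds. Commun. Anal. Geom. **18**, 821–830 (2010)
24. Ladyzhenskaya, O.A., Ural'tseva, N.N.: Linear and Quasilinear Elliptic Equations. Academic Press (1968)
25. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer (1983)
26. Lieberman, G.M.: Boundary regularity for solutions of degenerate elliptic equations. Nonlinear Anal. **12**, 1203–1219 (1988)
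27. Morrey, C.B.: On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. Amer. J. Math. **80**, 198–218 (1958)
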